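# Rounding in 0-1 Semidefinite Programming: Sharp Error Bounds by Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0-1 semidefinite program (0-1 SDP) asks for a projection matrix satisfying $m$ linear constraints. We ask how far these constraints must move when a solution $X$ of the convex relaxation is rounded to a projection. The answer is governed by the fractionality $\nu=\mathrm{Tr}(X-X^2)$, and, unlike in integer programming, very fractional solutions are easy to round. For constraint matrices of spectral norm at most one, the worst-case error is zero if $m<\nu/2-1$ and has order $\min\{\nu,\sqrt{\log(1+m/\nu^2)}\}$ if $m\ge4\nu$. In terms of $m$ alone it is $\Theta(\sqrt{\log m})$, whereas iterative rounding guarantees $O(\sqrt m)$. We also show that the error is bounded by an absolute constant when the columns of the system have $\ell_4$ norm at most one, and that the exponent 4 cannot be increased. A deterministic local search attains these error bounds in polynomially many steps.

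**Key words.** 0-1 semidefinite programming, Rounding, Discrepancy, Principal component analysis, Local search.

## 1 Introduction

Many problems in data analysis amount to choosing a subspace, or equivalently a symmetric matrix $Z$ with $Z^2=Z$. Peng [13] calls a linear optimization problem over such matrices a 0-1 SDP, by analogy with the condition $z^2=z$ of integer programming. He shows that K-means, balanced clustering and normalized cuts have this form, and he solves them approximately by relaxation and rounding. Projection variables also occur in rank-constrained optimization [4] and in fair principal component analysis (PCA) [16].

For ordinary 0-1 programs, the cost of rounding is the subject of discrepancy theory [3]. If $n$ constraints have coefficients in $[-1,1]$, then every point of $[0,1]^n$ can be rounded with error $O(\sqrt n)$ in each constraint [9, 15]. Hadamard matrices show that this is sharp at the most fractional point, $(\frac12,\dots,\frac12)$.

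Here we ask how far the analogy in the name 0-1 SDP extends to rounding. Suppose that $0\preceq X\preceq I$ and $\mathrm{Tr}(X)=k$, and let $B_1,\dots,B_m$ be symmetric matrices of spectral norm at most one. *How small can $\max_i|\mathrm{Tr}(B_i(Z-X))|$ be made by a projection $Z$ of rank $k$, and how does this depend on the violation $\nu=\mathrm{Tr}(X-X^2)$ of the 0-1 constraint?* We prove that the worst case is

$$
\begin{cases}
0 & \text{if } m<\nu/2-1,\\
\Theta(\sqrt m/\nu) & \text{if } 4\nu\le m\le\nu^2,\\
\Theta\big(\min\{\nu,\sqrt{\log(2m/\nu^2)}\}\big) & \text{if } m\ge\max\{4\nu,\nu^2\}.
\end{cases}
$$

The upper bounds hold for every $X$ and do not depend on the dimension or on $k$. The lower bounds hold whenever $2\nu$ is a positive integer. For example, with $n$ constraints and $X=I_n/2$ the error has order $1/\sqrt n$ instead of $\sqrt n$. With $n^2$ constraints it is still bounded.

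A second classical hypothesis, that of the Komlós problem [3], bounds the columns of the system in $\ell_2$. For 0-1 programs no exponent $q>2$ can give bounded error: a Hadamard matrix with unit $\ell_q$ columns forces an error of at least $\frac12n^{1/2-1/q}$. In a 0-1 SDP the columns are the vectors $(y^TB_iy)_{i\le m}$ with $\|y\|=1$. We show that the critical exponent is now 4. The error is $O(1)$ at $q=4$, and it is $\Theta(\sqrt{\log\nu})$ in the worst case for each fixed $q>4$ and large $\nu$.

The closest earlier result known to us is the iterative rounding theorem of Tantipongpipat, Samadi, Singh, Morgenstern and Vempala [16, Theorem 1.9]. Following Pataki [12], they show that an extreme point of the relaxation has $O(\sqrt m)$ fractional eigenvalues. Their error bound has order $\sqrt m$ in the worst case. Rounding those eigenvalues at random would give $O(m^{1/4}\sqrt{\log m})$. Bertsimas, Cory-Wright and Pauphilet [4] analyze roundings that keep the eigenvectors of $X$. Such roundings are subject to the lower bounds for ordinary 0-1 programs. For the special point $X=I/2$, a uniformly random projection has error $O(\sqrt{\log m})$ by concentration of measure. Random projections are also used by Alishahi, Rajaee and Rajaei [1], whose quantum discrepancy is a different quantity containing an additional variance term.

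Our method moves among projections only. We choose a norm for the vector of errors and prove that each of its local minimizers is a good rounding. Two ingredients are adapted from earlier work. Certifying all second-order critical points is familiar from low-rank SDP [6, 11]. Using a barrier potential, and moving orthogonally to the worst constraints, comes from algorithmic discrepancy [2, 10, 14]. The step that produces the dependence on $\nu$ is Lemma 3.1, which matches the eigenvalues of the gradient on the range of $Z$ with those on its null space.

Section 2 sets up the problem and proves the lower bounds. Section 3 gives the rounding algorithm and its analysis, and Section 4 lists some remaining questions.

## 2 0-1 SDP and its fractional solutions

We first fix notation and record some elementary facts. We then construct instances on which every rounding has a large error.

### 2.1 The Rounding Problem

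All matrices are real. We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbol $\log$ denotes the logarithm to base 2. For integers $1\le k<n$, consider the following sets of symmetric $n\times n$ matrices:

$$
\mathcal P_k=\{Z: Z^2=Z,\ \mathrm{Tr}(Z)=k\},\qquad
\mathcal F_k=\{X: 0\preceq X\preceq I,\ \mathrm{Tr}(X)=k\}.
$$

We study the 0-1 SDP

$$
\begin{aligned}
\min\quad&\mathrm{Tr}(WZ)\\
&\mathrm{Tr}(B_iZ)=b_i,\quad i=1,\dots,m,\\
&Z\in\mathcal P_k,
\end{aligned}\tag{1}
$$

with symmetric data and $m\ge1$. Inequality constraints may be treated in the same way. The relaxation of (1) replaces $\mathcal P_k$ by its convex hull $\mathcal F_k$.

Fix $X\in\mathcal F_k$. For $Z\in\mathcal P_k$ put

$$
\ell_i(Z)=\mathrm{Tr}(B_i(Z-X)),\qquad \mathrm{err}(Z)=\max_{i\le m}|\ell_i(Z)|.
$$

The *fractionality* of $X$ is $\nu=\mathrm{Tr}(X-X^2)$. It vanishes only when $X\in\mathcal P_k$, so we assume $\nu>0$. For $q\ge2$, the *column norm* of the system is

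$$
\kappa_q=\max_{\|y\|=1}\Big(\sum_{i=1}^m|y^TB_iy|^q\Big)^{1/q}.
$$

For diagonal $B_i$ this is the largest $\ell_q$ norm of a column of the ordinary constraint matrix. We always have $\|B_i\|\le\kappa_q$.

**Proposition 2.1.** *(a) For $Z\in\mathcal P_k$, the number $\tau=\mathrm{Tr}(Z(I-X))$ satisfies*

$$
\tau=\mathrm{Tr}((I-Z)X)=\nu-\mathrm{Tr}(X(Z-X)),\qquad \nu/2\le\tau\le\min\{k,n-k\}.\tag{2}
$$

*(b) If $\|B_i\|\le1$ for all $i$, then the projection $Z$ onto $k$ leading eigenvectors of $X$ has $\mathrm{err}(Z)\le2\nu$.*

*Proof.* All three expressions for $\tau$ equal $k-\mathrm{Tr}(XZ)$. The lower bound in (2) follows from $\|Z-X\|_F^2=2\tau-\nu$, and the upper bound from $0\preceq X\preceq I$.

For (b), let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X$, and let $d=\sum_{j\le k}(1-\lambda_j)=\sum_{j>k}\lambda_j$. Then $\nu\ge\lambda_kd+(1-\lambda_k)d=d$. The trace norm of $Z-X$ is $2d$, which proves the claim. □

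The clustering models of [13] also contain the constraint $Zs=s$ for a unit vector $s$. If $Xs=s$, this constraint can be kept at no cost. As in projected PCA [13], we round $X-ss^T$ on the space $s^\perp$ and add $ss^T$ back. Passing to $s^\perp$ leaves $\nu$ unchanged and does not increase $\|B_i\|$ or $\kappa_q$.

### 2.2 Lower Bounds on the Rounding Error

We use the $\varepsilon$-net theorem [5, 7] in the following form. There is an absolute constant $C_0$ with this property. Let $0<\varepsilon\le\frac12$, and fix a probability measure and a Borel set $E$ in $\mathbb R^d$. Then, with probability at least $\frac12$, a sample of at least $C_0(d/\varepsilon)\ln(1/\varepsilon)$ independent points meets every set of measure at least $\varepsilon$ that is the intersection of $E$ with a half-space.

**Theorem 2.2.** *Let $n$ be even, $k=n/2$ and $X=I/2$, so that $\nu=n/4$.*

*(a) For every $m\ge4\nu$ there are $B_1,\dots,B_m$ with $\|B_i\|\le1$ such that every $Z\in\mathcal P_k$ satisfies*

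$$
\mathrm{err}(Z)\ge c\min\Big\{\nu,\sqrt{\log(1+m/\nu^2)}\Big\},
$$

*where $c>0$ is an absolute constant.*

*(b) For every $q>4$ and all sufficiently large even $n$, there is a system with $\kappa_q\le1$ such that every $Z\in\mathcal P_k$ satisfies $\mathrm{err}(Z)\ge c_q\sqrt{\log\nu}$, where $c_q>0$ depends only on $q$.*

*Proof.* The matrix $S=2Z-I$ is symmetric and orthogonal. For any square matrix $C$, the symmetric part $B=(C+C^T)/2$ satisfies

$$
\|B\|\le\|C\|,\qquad y^TBy=y^TCy,\qquad \mathrm{Tr}(B(Z-X))=\tfrac12\langle C,S\rangle .
$$

We may therefore work with nonsymmetric matrices. We may also use fewer than $m$ of them and add zero matrices.

We begin with an explicit construction. Let $t$ be the largest power of two not exceeding $\min\{n,m/n\}$, and let $\Pi$ be the cyclic shift of $\mathbb R^n$. Take the $nt$ matrices $\Pi^j\mathrm{diag}(h,0,\dots,0)$, where $0\le j<n$ and $h$ is a row of a $t\times t$ Hadamard matrix. They have spectral norm 1 and squared Frobenius norm $t$. They form an orthogonal basis of the matrices supported on the first $t$ columns.

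The columns of $S$ are unit vectors, so $\sum_C\langle C,S\rangle^2=t^2$. Hence

$$
\mathrm{err}(Z)\ge\tfrac12\sqrt{t/n}\ge\tfrac13\min\{1,\sqrt m/n\}.
$$

This proves (a) when $m/n^2$ is below any fixed constant.

For larger $m$, let $G$ be an $n\times n$ matrix with independent standard Gaussian entries. Given $1\le\lambda\le n-1$ and an orthogonal matrix $S$, define

$$
R_S=\{G:\ \|G\|\le5\sqrt n,\ \langle G,S\rangle\ge\lambda\sqrt n\}.
$$

Write $G=G'+gS/\sqrt n$, where $g=\langle G,S\rangle/\sqrt n$ is standard Gaussian and independent of $G'$. Jensen's inequality and the standard estimate $\mathbb E\|G\|\le2\sqrt n$ [17] give $\mathbb E\|G'\|\le2\sqrt n$. Thus $\|G'\|\le4\sqrt n$ with probability at least $\frac12$. The independent event $\lambda\le g\le\lambda+1$ has probability at least $\frac13e^{-2\lambda^2}$. Together these events imply $G\in R_S$, so $R_S$ has measure at least $\frac16e^{-2\lambda^2}$.

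By the $\varepsilon$-net theorem, there is an absolute constant $C_1$ such that, if $m\ge C_1n^2e^{3\lambda^2}$, independent copies $G_1,\dots,G_m$ meet all the sets $R_S$ with probability at least $\frac12$. When $m\ge e^3C_1n^2$ we may take

$$
\lambda=\min\Big\{n-1,\sqrt{\tfrac13\ln\big(m/(C_1n^2)\big)}\Big\}.\tag{3}
$$

Those matrices $G_i/(5\sqrt n)$ that have norm at most one then force $\mathrm{err}(Z)\ge\lambda/10$. This completes (a).

For (b), take $m=\lfloor(n/q)^{q/2}\rfloor$. For fixed unit vectors $y,z$, the vector $(y^TG_iz)_{i\le m}$ is standard Gaussian. Its $\ell_q$ norm is a 1-Lipschitz function with mean at most $\sqrt q\,m^{1/q}\le\sqrt n$. By Gaussian concentration it exceeds $5\sqrt n$ with probability at most $e^{-8n}$.

The unit sphere has a $\frac14$-net with at most $9^n$ points, and the norm of a bilinear map is at most twice its maximum on pairs of net points. So the matrices $G_i/(10\sqrt n)$ have $\kappa_q\le1$ with probability at least $1-81^ne^{-8n}>\frac12$. Some sample has this property and also meets every $R_S$. For that sample $\mathrm{err}(Z)\ge\lambda/20$. Since $q>4$, the ratio $m/n^2$ grows like a positive power of $n$, and (3) gives the claim. □

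## 3 Rounding Algorithms for 0-1 SDP

We now prove matching upper bounds. The first subsection establishes an inequality for approximate local minimizers over $\mathcal P_k$ and deduces exact rounding from it. The second applies the inequality to a barrier function.

### 3.1 Local Minimizers and Exact Rounding

Let $Z\in\mathcal P_k$, and let the columns of $U$ and $V$ be orthonormal bases of its range and null space. For $K\in\mathbb R^{k\times(n-k)}$ put $\Omega=VK^TU^T-UKV^T$. The curve $Z_K(t)=e^{t\Omega}Ze^{-t\Omega}$ lies in $\mathcal P_k$, and

$$
Z_K(t)=Z+t(UKV^T+VK^TU^T)+t^2(VK^TKV^T-UKK^TU^T)+O(t^3).
$$

Consider a function $f(Z)=\sum_i\psi_i(\ell_i(Z))$, where each $\psi_i$ is smooth and convex near $\ell_i(Z)$. Set

$$
A=\sum_i\psi_i'(\ell_i(Z))B_i,\qquad h_i=\psi_i''(\ell_i(Z))\ge0 .
$$

We choose the bases so that

$$
U^TAU=\mathrm{diag}(\alpha_1\ge\dots\ge\alpha_k),\qquad V^TAV=\mathrm{diag}(\beta_1\le\dots\le\beta_{n-k}).
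$$

Then $g_K(t)=f(Z_K(t))$ satisfies

$$
g_K'(0)=2\langle U^TAV,K\rangle,\tag{4}
$$

$$
\tfrac12g_K''(0)=2\sum_ih_i\langle U^TB_iV,K\rangle^2-\sum_{j,l}(\alpha_j-\beta_l)K_{jl}^2.\tag{5}
$$

For $\gamma\ge0$, we call $Z$ *$\gamma$-stationary* for $f$ if $g_K'(0)\ge-\gamma$ and $\frac12g_K''(0)\ge-\gamma$ whenever $\|K\|_F=1$. Every local minimizer is 0-stationary.

Let $\tau$ be as in (2). For $0<\theta<\tau$ we write

$$
a=\lceil\theta\rceil,\qquad b=\lceil\tau-\theta\rceil .
$$

By (2), we have $1\le a\le k$ and $1\le b\le n-k$. Also $a+b\ge\tau$. Let $U_a$ and $V_b$ consist of the first $a$ columns of $U$ and the first $b$ columns of $V$.

**Lemma 3.1.** *If $Z$ is $\gamma$-stationary for $f$, then*

$$
\mathrm{Tr}(A(Z-X))\le\gamma\sqrt n+\int_0^\tau(\alpha_a-\beta_b)\,d\theta.\tag{6}
$$

*Moreover, for each $\theta$ and each set $J$ of fewer than $ab$ constraints,*

$$
\alpha_a-\beta_b\le\gamma+\frac{2}{ab-|J|}\sum_{i\notin J}h_i\|U_a^TB_iV_b\|_F^2.\tag{7}
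$$

*Proof.* Put $\xi_j=1-(U^TXU)_{jj}$ and $\eta_l=(V^TXV)_{ll}$. Then

$$
\mathrm{Tr}(A(Z-X))=\sum_j\alpha_j\xi_j-\sum_l\beta_l\eta_l-2\langle U^TAV,U^TXV\rangle .
$$

By (4) we have $2\|U^TAV\|_F\le\gamma$, so the last term has absolute value at most $\gamma\sqrt n$. The weights $\xi_j$ and $\eta_l$ lie in $[0,1]$, and by (2) each family sums to $\tau$. The ordering of the eigenvalues gives

$$
\sum_j\alpha_j\xi_j\le\int_0^\tau\alpha_{\lceil\theta\rceil}\,d\theta,\qquad
\sum_l\beta_l\eta_l\ge\int_0^\tau\beta_{\lceil\theta\rceil}\,d\theta .
$$

Replacing $\theta$ by $\tau-\theta$ in the second integral proves (6).

Next consider the matrices $K$ that are supported on the leading $a\times b$ block and are orthogonal to $U^TB_iV$ for all $i\in J$. They form a space of dimension $d\ge ab-|J|$. On this block $\alpha_j-\beta_l\ge\alpha_a-\beta_b$. By (5), each unit $K$ in the space satisfies

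$$
\alpha_a-\beta_b\le\gamma+2\sum_{i\notin J}h_i\langle U^TB_iV,K\rangle^2 .
$$

Averaging over an orthonormal basis of the space and applying Bessel's inequality gives (7). □

The reversal of the second integral is essential. It ensures that every block in (6) has a side of length at least $\nu/4$. A first consequence is the following.

**Theorem 3.2.** *If $m<\nu/2-1$, then every local minimizer of $\sum_i\ell_i(Z)^2$ over $\mathcal P_k$ has $\mathrm{err}(Z)=0$.*

*Proof.* We have $ab\ge a+b-1\ge\tau-1>m$. We may thus apply (7) with $\gamma=0$ and $J=\{1,\dots,m\}$, obtaining $\alpha_a\le\beta_b$ for all $\theta$. By (6),

$$
2\sum_i\ell_i(Z)^2=\mathrm{Tr}(A(Z-X))\le0 .\qquad □
$$

This has a consequence for clustering. Suppose that one strengthens projected PCA by keeping $Z^2=Z$ together with $m$ of the inequalities $Z_{ij}\ge0$. Suppose also that the convex relaxation with all these inequalities [13, model (14)] has an optimal solution with $\nu>2m+4$. Apply Theorem 3.2 to the $m$ entries and the objective. It shows that the nonconvex model gives no better lower bound than the convex one.

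### 3.2 A Rounding Algorithm Based on a Barrier Function

In this subsection we assume $\|B_i\|\le1$ for $i\le m$. We also allow $r\le\nu/16$ additional symmetric matrices $B_{m+1},\dots,B_{m+r}$ of arbitrary norm, which will be used to preserve the objective. The quantities $\mathrm{err}$ and $\kappa_q$ still refer to the first $m$ matrices.

Fix an even integer $p\ge2$ and a real number $N\ge1$. Define

$$
\varphi(x)=\frac{x^p}{1-x^p}\quad(|x|<1),\qquad f_\sigma(Z)=\sum_{i=1}^{m+r}\varphi\big(\ell_i(Z)/\sigma\big).
$$

Let $\rho(Z)$ be the unique $\sigma>\max_{i\le m+r}|\ell_i(Z)|$ for which $f_\sigma(Z)=N$. If all $\ell_i(Z)$ vanish, let $\rho(Z)=0$. Thus $\rho(Z)$ is the norm of the error vector whose unit ball is $\{x:\sum_i\varphi(x_i)\le N\}$. In particular, $\rho$ is continuous and $|\ell_i(Z)|\le\rho(Z)$ for all $i$.

From now on $\gamma=1/(2n)$. We call $Z$ *stable* if $\rho(Z)=0$, or if $Z$ is $\gamma$-stationary for $f_\sigma$ with $\sigma$ fixed at $\rho(Z)$. Since $f_\sigma(Z')<N$ implies $\rho(Z')<\sigma$, every local minimizer of $\rho$ is stable. Stable points therefore exist, by compactness.

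We shall find $p$, $N$ and $\delta$ such that every stable point has $\rho(Z)\le\delta$. This leads to the following procedure, whose step length $t$ is specified at the end of the section.

**Algorithm 1: Rounding by Rotations**

**Step 1:** Let $Z$ project onto $k$ leading eigenvectors of $X$.

**Step 2:** Compute $\sigma=\rho(Z)$. If $\sigma\le\delta$, return $Z$.

**Step 3:** Using (4) and (5) for $f_\sigma$, find a unit $K$ such that either $g_K'(0)<-\gamma$, or $g_K'(0)\le0$ and $\frac12g_K''(0)<-\gamma$.

**Step 4:** Replace $Z$ by $Z_K(t)$ and go to Step 2.

The main estimate is as follows.

**Proposition 3.3.** *Let $Z$ be stable and $\rho=\rho(Z)$. There is a nonnegative vector $\omega\in\mathbb R^m$ such that*

$$
\|\omega\|_\infty\le\min\{8,\,512\,m/\nu^2\},\qquad \|\omega\|_{q/2}\le4\tau\kappa_q^2\quad\text{for all }q\ge2,\tag{8}
$$

*and*

$$
\rho^2\le24p\Big(N^{-2/p}\|\omega\|_{p/2}+\frac{256N}{\nu^2}\Big).\tag{9}
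$$

*Proof.* We may assume $\rho>0$. Put

$$
x_i=\ell_i(Z)/\rho,\qquad \varphi_i=\varphi(x_i),\qquad D_i=x_i\varphi'(x_i)=p\varphi_i(1+\varphi_i).
$$

For the function $f_\rho$ we have $h_i=\varphi''(x_i)/\rho^2$ and

$$
\mathrm{Tr}(A(Z-X))=D:=\sum_{i=1}^{m+r}D_i\ge pN\ge2.\tag{10}
$$

Renumber the first $m$ constraints so that $\varphi_1\ge\dots\ge\varphi_m$. Then $i\varphi_i\le N$ for $i\le m$.

For each $\theta$, let $J$ consist of the $r$ additional constraints and the indices $i\le\min\{m,ab/4\}$. Since $ab\ge\max\{a,b\}\ge\tau/2\ge\nu/4$, we have $r\le ab/4$. Hence $|J|\le ab/2$. We substitute (7) into (6) and use $\gamma(\sqrt n+\tau)\le1\le D/2$. This gives

$$
\frac{\rho^2D}{2}\le\sum_{i=1}^m\varphi''(x_i)\,\omega_i,\qquad\text{where}\quad
\omega_i=\int_0^\tau\mathbf 1_{\{ab<4i\}}\frac{4\|U_a^TB_iV_b\|_F^2}{ab}\,d\theta.\tag{11}
$$

We next estimate $\omega$. Since $\|U_a^TB_iV_b\|_F^2\le\min\{a,b\}$, the integrand is at most $4/\max\{a,b\}\le8/\tau$. Moreover,

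$$
ab\ge\theta(\tau-\theta)\ge\frac\tau2\min\{\theta,\tau-\theta\},
$$

so the set of $\theta$ with $ab<4i$ has measure at most $16i/\tau$. It follows that

$$
\omega_i\le\min\{8,\,128\,i/\tau^2\}\le\min\{8,\,512\,i/\nu^2\}.\tag{12}
$$

This gives the first part of (8).

For orthonormal vectors $u,w$, we have $u^TB_iw=\frac12(y_+^TB_iy_+-y_-^TB_iy_-)$, where $y_\pm=(u\pm w)/\sqrt2$ are unit vectors. Thus the vector $\big((u^TB_iw)^2\big)_{i\le m}$ has $\ell_{q/2}$ norm at most $\kappa_q^2$. The vector $\big(\|U_a^TB_iV_b\|_F^2/(ab)\big)_{i\le m}$ is an average of such vectors. The triangle inequality now gives the second part of (8).

It remains to bound $\varphi''$. Let $z=x_i^p$. Differentiating the series $\varphi(x)=\sum_{j\ge1}x^{pj}$ gives

$$
\varphi''(x_i)\le p^2x_i^{p-2}\frac{1+z}{(1-z)^3}.
$$

If $z\le\frac12$, the right side is at most $12p^2\varphi_i^{1-2/p}$, where the power is read as 1 when $p=2$. If $z>\frac12$, it is at most $6p\varphi_iD_i$, because $\varphi_iD_i=pz^2/(1-z)^3$. By Hölder's inequality, (12) and $i\varphi_i\le N$,

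$$
\sum_{i=1}^m\varphi''(x_i)\omega_i\le12p^2N^{1-2/p}\|\omega\|_{p/2}+3072\,p\,\frac{N}{\nu^2}\,D .
$$

In the first term we use $pN\le D$ from (10). Comparison with (11) then yields (9). □

We can now prove the main upper bound.

**Theorem 3.4.** *Let $X\in\mathcal F_k$ and $\|B_i\|\le1$ for $i\le m$. Let $W_1,\dots,W_r$ be any symmetric matrices, with $0\le r\le\nu/16$. Then there is $Z\in\mathcal P_k$ such that*

$$
\mathrm{err}(Z)\le200\sqrt{\log(1+m/\nu^2)},\qquad \mathrm{Tr}(W_jZ)=\mathrm{Tr}(W_jX)\quad(j=1,\dots,r).
$$

*Proof.* If $\nu<1$, then $r=0$ and Proposition 2.1(b) suffices. Otherwise put

$$
\Lambda=\log(1+m/\nu^2),\qquad p=2\lceil\Lambda\rceil,\qquad N=\min\{m,\nu^2\},\qquad\delta=200\sqrt\Lambda .
$$

For $R>0$, take $B_{m+j}=RW_j$, and let $Z_R$ be any stable point. Write $\rho=\rho(Z_R)$.

If $m\le\nu^2$, then $p=2$, $N=m$ and $m/\nu^2\le\Lambda$. By (8) and (9),

$$
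\rho^2\le48\,(512+256)\,m/\nu^2\le\delta^2 .
$$

If $m>\nu^2$, then $p\le4\Lambda$ and $N^{-2/p}\|\omega\|_{p/2}\le8(m/\nu^2)^{2/p}\le16$. Hence

$$
\rho^2\le96\Lambda\,(16+256)\le\delta^2 .
$$

In both cases $\mathrm{err}(Z_R)\le\delta$ and $|\mathrm{Tr}(W_j(Z_R-X))|\le\delta/R$. Any limit point of $Z_R$ as $R\to\infty$ has the required properties. □

In particular, the objective of (1) can be kept unchanged once $\nu\ge16$. Proposition 2.1(b) and Theorems 2.2(a), 3.2 and 3.4 together establish the three regimes stated in the introduction.

Under a bound on the columns, the number of constraints no longer matters.

**Theorem 3.5.** *Let $X\in\mathcal F_k$. If $\kappa_4\le1$, then some $Z\in\mathcal P_k$ has $\mathrm{err}(Z)\le200$. If $\kappa_q\le1$ for some $q>4$, then some $Z\in\mathcal P_k$ has $\mathrm{err}(Z)\le C_q\sqrt{\log(2+\nu)}$, where $C_q$ depends only on $q$.*

*Proof.* By Proposition 2.1(b) we may assume $\nu\ge100$. Let $q\ge4$ and $\kappa_q\le1$. To use (8) we need an upper bound on $\tau$. We obtain one by adding $X$ itself to the list of constraint matrices of norm at most one. The enlarged system has $\kappa_q^2\le\sqrt2$.

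Take $r=0$ and $N=\nu^2$. By (2) and (8), every stable point of the enlarged system satisfies

$$
\tau\le\nu+\rho,\qquad\|\omega\|_{q/2}\le6\tau .
$$

For $q=4$ choose $p=4$. Then (9) gives

$$
\rho^2\le96\Big(\frac{6(\nu+\rho)}{\nu}+256\Big)\le25152+6\rho,
$$

so $\rho\le200$.

For $q>4$ choose $p=2\lceil q\log\nu\rceil$. We interpolate between the bounds on $\|\omega\|_{q/2}$ and $\|\omega\|_\infty$. Using $\tau\le\nu(1+\rho)$ and Bernoulli's inequality, we get

$$
\|\omega\|_{p/2}\le8^{1-q/p}(6\tau)^{q/p}\le16(1+\rho)^{q/p}\le16(1+q\rho/p).
$$

Now (9) gives $\rho^2\le6528p+384q\rho$. Thus $\rho\le\sqrt{6528p}+384q$, as required. □

By Theorem 2.2(b), the first assertion fails for every exponent above 4, and the second has the correct order in $\nu$.

Our bounds also determine the additive integrality gap of fair PCA [16]. This is the problem of maximizing $\min_i\mathrm{Tr}(B_iZ)$ over $\mathcal P_k$, where the $B_i\succeq0$ represent $m$ groups of data.

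**Corollary 3.6.** *As $m\to\infty$, the worst-case rounding error for $m$ constraints with $\|B_i\|\le1$ is $\Theta(\sqrt{\log m})$. So is the worst-case difference between the optimal values of fair PCA over $\mathcal F_k$ and over $\mathcal P_k$, for $m$ groups with $\|B_i\|\le1$.*

*Proof.* Proposition 2.1(b) for $\nu<1$ and Theorem 3.4 for $\nu\ge1$ give the upper bound $200\sqrt{\log(1+m)}$ for both quantities. Theorem 2.2(a), with $n$ an even integer close to $m^{1/3}$, gives the first lower bound.

For the second, take the same matrices and put $B_i^\circ=B_i-\frac1n\mathrm{Tr}(B_i)I$. The $2m$ matrices $(2I\pm B_i^\circ)/4$ are positive semidefinite and have norm at most one. Their fair PCA objective equals $k/2$ at $X=I/2$, and it equals $k/2-\mathrm{err}(Z)/4$ at each $Z\in\mathcal P_k$. □

Finally, we turn to complexity. Global minimization over $\mathcal P_k$ is NP-hard already for quadratic functions [8], so it is useful that stable points suffice. We work in real arithmetic. An iteration of Algorithm 1 needs the root of one monotone scalar equation, eigenvalue decompositions of order at most $n^2$, and one matrix exponential. The cases of small $\nu$ settled by Proposition 2.1(b) need only Step 1.

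**Proposition 3.7.** *Let $r=0$, and let $p$, $N$ and the bound $\delta$ be as in the proof of Theorem 3.4, or of Theorem 3.5 with $q$ fixed. With a suitable step length, Algorithm 1 stops after a number of iterations polynomial in $n$ and $m$.*

*Proof.* In each case $N\le n^2$, $\delta\ge1/n$, and $p$ is polynomially bounded. If $\sigma=\rho(Z)>\delta$, then $Z$ is not stable, so Step 3 finds a direction $K$.

Put $x_i(t)=\ell_i(Z_K(t))/\sigma$. Since $\|\Omega\|\le1$, the $j$-th derivative of $x_i$ has absolute value at most $2^jn^2$. Since $\varphi(x_i(0))\le N$, we have $1-|x_i(0)|\ge1/(p(1+N))$. Hence there is a polynomial bound $L=L(n,m)\ge1$ such that $g_K$ is defined on $[-1/L,1/L]$ and satisfies $|g_K''|,|g_K'''|\le L$ there.

Take $t=\gamma/L$. In either case of Step 3, Taylor's theorem shows that $Z'=Z_K(t)$ satisfies

$$
f_\sigma(Z')\le N-\Delta,\qquad\Delta=\frac{\gamma^3}{2L^2}.
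$$

If $\rho(Z')=0$, the algorithm stops. Otherwise, for $\mu$ between $\rho(Z')$ and $\sigma$ we have $f_\mu(Z')\le N$. The identity $x\varphi'=p\varphi(1+\varphi)$ then gives $|\partial f_\mu(Z')/\partial\ln\mu|\le pN(1+N)$. So the iteration decreases $\ln\rho$ by at least $\Delta/(pN(1+N))$.

Initially $|\ell_i|\le n$ for each of at most $m+1$ constraints, and therefore $\rho\le n(m+2)$. The algorithm stops at the latest when $\rho\le1/n$. This proves the claim. □

## 4 Conclusions

We have determined the order of the worst-case rounding error in 0-1 SDP, both for constraints of bounded spectral norm and for columns bounded in $\ell_q$ with $q\ge4$. The freedom to rotate eigenvectors makes these errors much smaller than their counterparts in integer programming. It also allows a good rounding to be found by local search.

Several questions remain. First, exact rounding is always possible for $m<\nu/2-1$ and can fail at $m=4\nu$, and we do not know the sharp constant in this threshold. Second, Proposition 3.7 does not cover equations that must hold exactly. It would be useful to enforce them to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. Third, in the clustering models of [13] our rounding keeps $Z^2=Z$, $Zs=s$ and $\mathrm{Tr}(Z)=k$, but it controls the full set of sign constraints only additively. It therefore does not by itself produce a partition of the data.
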